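\documentclass[aps,pre,notitlepage]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\arccoth}{arccoth}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Metropolis Monte Carlo sampling in a box: an elementary proof of localization and scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a Metropolis walker attempts long jumps, its relaxation can be limited by rejections
rather than by diffusion. Chepelianskii, Majumdar, Schawe and Trizac found that, in a box, the
deviation from equilibrium can then collapse onto a point in a self-similar way. Their derivation
combines generating functions, singularity analysis and a scaling ansatz. We give a short proof
that needs none of these. A sign property of the kernel fixes the relaxation rate. Conservation of
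probability gives a renewal identity, which yields the power laws, and the scaling function is the
limit of a Riemann sum. All constants are recovered, for a wider class of initial conditions.
We also show that the equality between the relaxation factor and the largest rejection
probability fails for long flat jumps in a harmonic potential.
\end{abstract}

\maketitle

\section{Introduction}

The choice of a jump length is as old as the Metropolis algorithm: its inventors already noted
that equilibration is slow both for very short and for very long moves \cite{Metropolis}.
Short moves lead to a diffusive regime, for which precise spectral results are available
\cite{DLM}. Long moves are mostly rejected, and the rejection probability $R(x)$ then limits the
convergence through the essential spectrum of the Markov operator \cite{Atchade,Herve}. In
particular, the factor $\Lambda$ by which the slowest perturbation decays at each step is at least
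$\max_x R(x)$.

Chepelianskii, Majumdar, Schawe and Trizac \cite{CMST} discovered that this bound can become an
equality beyond a critical jump length $a^*$, and that the error then localizes where $R$ is
largest. Their paper has no numbered theorem. What it derives analytically about this transition
concerns a walker in a box (Sec.~III and Appendix D there), and we take this as its main theorem.
The derivation has three stages. The eigenvalue problem is solved, to show that no relaxation mode
lies above $\max R$. A generating function is then computed in closed form for a step-like initial
condition, and power laws are extracted by singularity analysis in the complex plane. Finally, a
scaling form is assumed, and a formal expansion gives a differential equation for the scaling
function. Later work treats flat jumps in a box, where a collapse onto the walls is also described
by an ansatz \cite{CMST2}, and the optimization of the jump distribution \cite{Patron}. We know of
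no other derivation of the results of Ref.~\cite{CMST}.

Here we replace the three stages by an inequality, a renewal identity and a Riemann sum.
Convergence to the scaling form is thereby proved rather than assumed. The ingredients are
classical. The inequality expresses that $|x-y|$ and $|x-y|^2$ are kernels of negative type
\cite{Schoenberg}. The renewal identity is handled with Abel's device of convolving an inverse
square root with itself, a monotonicity property of the kind found by Kaluza \cite{Kaluza}, and the
monotone density argument \cite{Feller}. Each is proved below in the form needed. The same renewal
structure, with closely related scaling functions, is well known in trap models and in subrecoil
laser cooling \cite{Bouchaud,Bardou,Bertin}, where it is usually analyzed by Laplace transform. Our
contribution is to reduce the Metropolis problem to it, and to carry out the analysis by
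elementary means.

Section \ref{sec:master} fixes the notation. Section \ref{sec:loc} states the theorem and explains
the mechanism, and Sec.~\ref{sec:harm} shows a limit to its generality. We conclude in
Sec.~\ref{sec:concl}. The whole proof of the theorem is in Appendices \ref{app:spec} and
\ref{app:loc}. Appendices \ref{app:compl} and \ref{app:harm} contain complements on which it does
not depend.

\section{Master equation for a Metropolis walker in a box}
\label{sec:master}

The walker lives in $[-1,1]$, and integrals without limits are over this interval. We write
$\av{f}=\frac12\int f$ and $\|f\|^2=\int f^2$. A jump $\eta$ is drawn from a probability density
$w$, and is rejected if it leads out of the box. The two families solved in Ref.~\cite{CMST} are
\begin{equation}
w(\eta)=\bigl(w_0+w_p|\eta|^p\bigr)\,\theta(a-|\eta|),\qquad p=1\ \text{or}\ 2,\qquad w_p\neq0,
\label{eq:w}
\end{equation}
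where $\theta$ is the Heaviside function. Varying the jump length $a$ at fixed shape means keeping
$aw_0$ and $a^{p+1}w_p$ fixed.

We normalize the walker's density by $\av{P_n}=1$, so that equilibrium is $P_\infty=1$. The error
$\delta P_n=P_n-1$ obeys $\delta P_{n+1}=K\delta P_n$, with
\begin{equation}
Kf(x)=R(x)f(x)+\int w(x-y)f(y)\,dy,\qquad R(x)=1-\int w(x-y)\,dy .
\label{eq:K}
\end{equation}
For $a\ge2$ the cutoff in Eq.~\eqref{eq:w} is not felt inside the box, and for both families
\begin{equation}
R(x)=r_0-r_2x^2,\qquad r_2=p\,w_p .
\end{equation}
If moreover $w_p>0$, then $0<r_2\le r_0$, because $R(1)\ge0$.

The operator $K$ is self-adjoint and preserves the space $H$ of square integrable functions with
zero mean. We define $\Lambda$ as its norm on $H$. This agrees with the definition through
observables used in Ref.~\cite{CMST}, see Appendix \ref{app:rate}. By Weyl's theorem, a compact
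self-adjoint perturbation does not change the essential spectrum of a self-adjoint operator
\cite{RS}. The integral term in Eq.~\eqref{eq:K} is compact, so the spectrum of $K$ on $H$
consists of the range of $R$, called the continuum, and of isolated eigenvalues. In particular
$\Lambda\ge\max R$. We denote by ${\cal N}$ the number of eigenvalues of $K$ on $H$ that lie above
$\max R$.

\section{Relaxation rate and localization of the error}
\label{sec:loc}

\begin{theorem}
Let $w$ be given by Eq.~\eqref{eq:w}.

\emph{(i) Transition.} If $a<1/\sqrt3$, then ${\cal N}\ge1$ and $\Lambda>\max R$. If $w_p>0$ and
$a\ge2$, then ${\cal N}=0$ and $\Lambda=\max R=r_0$. Thus, for each shape with $w_p>0$, the
threshold $a^*=\sup\{a:{\cal N}\ge1\}$ lies in $[1/\sqrt3,\,2]$.

\emph{(ii) Discrete mode.} If $a\ge2$, then $K$ has exactly one eigenvalue on $H$ outside the
continuum. It is simple and equals $r_0-k^{(p)}r_2$, where $k^{(p)}>1$ is determined by
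\begin{equation}
\frac{\arccoth\sqrt{k^{(1)}}}{\sqrt{k^{(1)}}}=1,\qquad
\sqrt{k^{(2)}}\,\arccoth\sqrt{k^{(2)}}=\frac32 .
\label{eq:k}
\end{equation}
It lies below the continuum if $w_p>0$, and above it (so that ${\cal N}=1$) if $w_p<0$.

\emph{(iii) Localization.} Let $p=2$, $w_2>0$ and $a\ge2$. Let the initial error $g=\delta P_0$ be
bounded, even, of zero mean, and constant near $x=0$. Put
\begin{equation}
\kappa=\frac{r_2}{r_0},\qquad J=\int\frac{g(0)-g(x)}{x^2}\,dx,\qquad
{\cal A}=\frac{J}{\sqrt{\pi^3\kappa}},
\end{equation}
and let $D_+(y)=e^{-y^2}\int_0^ye^{s^2}ds$ be the Dawson function. Then, as $n\to\infty$,
\begin{align}
n^{1/2}\Lambda^{-n}\,\delta P_n(z/\sqrt n)&\longrightarrow
\varphi(z)={\cal A}\bigl[1-2\sqrt\kappa\,z\,D_+(\sqrt\kappa\,z)\bigr]
&&\text{uniformly for bounded }z,\label{eq:scaling}\\
n^{3/2}\Lambda^{-n}\,\delta P_n(x)&\longrightarrow-\frac{\cal A}{2\kappa x^2}
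&&\text{for each }x\ne0,\label{eq:outer}\\
n^{3/2}\Lambda^{-n}\int x^2\,\delta P_n(x)\,dx&\longrightarrow-\frac{\cal A}{\kappa}.
\label{eq:variance}
\end{align}
In particular, if $J\neq0$, then $\delta P_n(x)/\delta P_n(0)\sim-1/(2\kappa x^2n)\to0$ for every
$x\ne0$.
\end{theorem}

Reference \cite{CMST} considers $g(x)=r^{-1}\theta(r-|x|)-1$ with $0<r<1$. In that case
$J=2(1-r)/r^2$, and Eqs.~\eqref{eq:scaling}--\eqref{eq:variance} are the formulas given there,
with the same prefactors. The $1/n$ corrections also reported there for this particular $g$ are
recovered in Appendix \ref{app:corr}. Part (ii) is a direct calculation, included for
completeness. The proofs of (i) and (iii) do not use it.

The mechanism behind (iii) is as follows. Put $\rho(x)=R(x)/r_0=1-\kappa x^2$. One step of the
algorithm multiplies the rescaled error $v_n=\Lambda^{-n}\delta P_n$ by $\rho$, and adds the
constant that restores a zero mean. Since $\rho(0)=1$, this constant is the increment of $v_n(0)$.
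The whole profile is therefore determined by the history of its central value. The zero mean
condition is a convolution equation for that history, with kernel $\av{\rho^n}\propto n^{-1/2}$ at
large $n$. Such a kernel is asymptotically inverted by convolving with it once more.

The link with trap models can be made explicit, although the proof does not need it. The function
$h_n(x)=[v_n(0)-v_n(x)]/x^2$ obeys
\begin{equation}
h_{n+1}=\rho\,h_n+\av{(1-\rho)h_n}.
\end{equation}
This describes a particle that leaves $x$ with probability $\kappa x^2$ and is then placed
uniformly in the box, a discrete-time version of the laser cooling model of
Refs.~\cite{Bardou,Bertin}. Its conserved mass $\int h_n$ is $J$, which explains why the initial
condition enters only through this number.

\section{Beyond the box: harmonic confinement}
\label{sec:harm}

For other potentials, the evidence for the transition in Ref.~\cite{CMST} is numerical or
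variational. The leading example is the harmonic potential with flat jumps, for which
$\Lambda=\max R$ is reported beyond $a\simeq3.33$. This equality cannot be added to the theorem,
because it does not hold exactly.

\begin{proposition}
Consider the Metropolis algorithm with a standard Gaussian target and jumps uniform in $(-a,a)$.
Let $\Lambda$ be the norm of its Markov operator on observables of zero mean and finite variance
at equilibrium. For every $a\ge\sqrt{2\pi}\simeq2.51$, one has $\Lambda>\max R=R(0)$.
\end{proposition}

The proof, in Appendix \ref{app:harm}, shows that the centered indicator of $[-\epsilon,\epsilon]$
has Rayleigh quotient
\begin{equation}
R(0)+\frac{\epsilon}{a}\,\mathrm{erfc}\bigl(a/\sqrt2\bigr)+O(\epsilon^2).
\label{eq:rayleigh}
\end{equation}
At $a=3.33$ the complementary error function is below $10^{-3}$, whereas the mesh size in Fig.~1 of
Ref.~\cite{CMST} is $0.02$. This suggests that the transition seen there is a very sharp
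crossover to a mode narrower than the mesh.

\section{Conclusions}
\label{sec:concl}

The exact results on Metropolis localization in a box follow from a sign property of the kernel and
from conservation of probability. The proof does not solve the dynamics in closed form, and so it
is not tied to a step-like initial condition. Several observations of Ref.~\cite{CMST} remain
numerical, and we have not proved them: the precise value of $a^*$, the presence of a discrete mode
above the continuum for every $a<a^*$, and the coincidence of $a^*$ with the optimal jump length.

\appendix

\section{The spectrum: proof of parts (i) and (ii)}
\label{app:spec}

\subsection{Existence of the transition}

Let $a<1/\sqrt3$. Every jump directed towards the center is accepted, so $R\le1/2$. For $f(x)=x$ we
have $\|f\|^2=2/3$ and
\[
\int f\,(1-K)f=\frac12\iint w(x-y)(x-y)^2\,dx\,dy\le a^2 .
\]
The Rayleigh quotient of $f$ is thus at least $1-3a^2/2>1/2$. Hence there is spectrum above the
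continuum, and ${\cal N}\ge1$.

Let now $a\ge2$ and $f\in H$. The constant $w_0$ drops out of $Kf$, and
\begin{equation}
\int f\,Kf=r_0\|f\|^2-r_2\Bigl[\int x^2f^2+E_p\Bigr],\qquad
E_p=-\frac1p\iint|x-y|^pf(x)f(y)\,dx\,dy .
\label{eq:form}
\end{equation}
The primitive $F(x)=\int_{-1}^xf$ vanishes at both walls, and
$\frac{d}{dx}\int|x-y|f(y)dy=2F(x)$. Integrating by parts for $p=1$, and expanding the square for
$p=2$, we get
\[
E_1=2\int F^2,\qquad E_2=\Bigl(\int xf\Bigr)^2=\Bigl(\int F\Bigr)^2\le E_1 .
\]
By the Cauchy--Schwarz inequality, $F(x)^2$ is at most $1-|x|$ times the integral of $f^2$ over the
half box containing $x$. Hence $0\le E_p\le\|f\|^2$, and the bracket in Eq.~\eqref{eq:form} lies
between $0$ and $2\|f\|^2$. If $w_p>0$, then $0<r_2\le r_0$, and so
$|\int fKf|\le r_0\|f\|^2$. Therefore $\Lambda=r_0$ and ${\cal N}=0$. \qed

\subsection{The discrete eigenvalue}

Write an eigenvalue outside the continuum as $r_0-kr_2$, with $k\notin[0,1]$.
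Equation~\eqref{eq:form} holds for either sign of $w_p$ and gives $k\ge0$, so $k>1$. The equation
for an eigenfunction $\psi\in H$ is
\begin{equation}
(x^2-k)\,\psi(x)=\frac1p\int|x-y|^p\,\psi(y)\,dy .
\label{eq:eig}
\end{equation}
For $p=2$ the right side is affine in $x$, and the zero mean forces $\psi\propto x/(k-x^2)$. This
function solves Eq.~\eqref{eq:eig} exactly when $\int y^2(k-y^2)^{-1}dy=1$.

For $p=1$, Eq.~\eqref{eq:eig} shows that $\psi$ is smooth. Differentiating twice gives
$[(k-x^2)^2\psi']'=0$. Up to a factor, the only solution with zero mean is
\[
\psi(x)=\frac{x}{k-x^2}+\int_0^x\frac{dy}{k-y^2}.
\]
For this $\psi$, the two sides of Eq.~\eqref{eq:eig} are odd and have the same second derivative.
They agree exactly when their derivatives at $x=1$ agree, that is, when
$\int_0^1(k-y^2)^{-1}dy=1$.

In both conditions the integral decreases strictly from $\infty$ to $0$ as $k$ runs over
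$(1,\infty)$, so there is exactly one root. Evaluating the integrals gives Eq.~\eqref{eq:k}. \qed

\section{Localization of the error: proof of part (iii)}
\label{app:loc}

Sequences are indexed by $n\ge0$. We write $(s*t)_n=\sum_{m=0}^ns_mt_{n-m}$ and
$\nabla s_n=s_n-s_{n-1}$, with $s_{-1}=0$. The constant sequence is $\mathbf 1$, so that
$\mathbf 1*\nabla s=s$.

\subsection{Reduction to a renewal identity}

Recall that $\rho=1-\kappa x^2$ takes values in $[0,1]$, and define
\[
Tf=\rho f-\av{\rho f},\qquad u_n=\av{\rho^n}.
\]
If $f$ is even with zero mean, the integral term of $Kf$ is the constant $w_2\int y^2f$. Since $Kf$
has zero mean, $Kf=r_0Tf$. Hence $v_n=\Lambda^{-n}\delta P_n=T^ng$.

For any bounded $f$, put $s_n=(T^nf)(0)$. For $n\ge1$ the function $T^nf-\rho\,T^{n-1}f$ is
constant, and its value at $x=0$ is $\nabla s_n$. By induction,
\begin{equation}
T^nf(x)=\rho(x)^n\,[f(x)-f(0)]+\sum_{m=0}^n\rho(x)^{n-m}\,\nabla s_m .
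\label{eq:profile}
\end{equation}
We average this identity over the box for two choices of $f$. For $f=1$, call the central values
$q_n$. The mean of $T^n1$ is $1$ for $n=0$ and $0$ afterwards, so
$(u*\nabla q)_n=\delta_{n0}$, that is,
\begin{equation}
u*q=\mathbf 1 .
\label{eq:renewal}
\end{equation}
For $f=g$, call the central values $b_n=v_n(0)$. All the means vanish, so
\begin{equation}
u*\nabla b=e,\qquad e_n=\av{\rho^n\,[g(0)-g]} .
\label{eq:mass}
\end{equation}
Convolving with $q$ gives
\begin{equation}
b=e*q,\qquad \nabla b=e*\nabla q .
\label{eq:beq}
\end{equation}
Since $g$ is constant near $0$, the sequence $e_n$ decays exponentially. Summing the geometric
series gives $\sum_ne_n=J/(2\kappa)$.

\subsection{The two power laws}

\begin{lemma}
With $B=2\sqrt{\kappa/\pi^3}$, one has $q_n\sim Bn^{-1/2}$ and
$\nabla q_n\sim-\frac12Bn^{-3/2}$.
\end{lemma}

\begin{proof}
\emph{Signs.} For the scalar product $(f,h)=\av{\rho fh}$, the quantity
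$(f,Th)=\av{\rho f\,\rho h}-\av{\rho f}\av{\rho h}$ is a covariance. So $T$ is self-adjoint, and
$0\le(f,Tf)\le\av{\rho^2f^2}\le(f,f)$. Its spectrum lies in $[0,1]$, and therefore
\[
q_n-q_{n+1}=\av{\rho\,T^n1}=(1,T^n1)
\]
is nonnegative and nonincreasing in $n$. Next, Eq.~\eqref{eq:renewal} gives
$q_n=\sum_{m=1}^n(u_{m-1}-u_m)\,q_{n-m}$ for $n\ge1$. As $u$ decreases, $q_n\ge0$ by induction.
Thus $0\le q_n\le q_0=1$.

\emph{Partial sums.} By dominated convergence,
\[
\sqrt n\,u_n=\int_0^{\sqrt n}\Bigl(1-\frac{\kappa y^2}{n}\Bigr)^ndy\longrightarrow
c=\frac12\sqrt{\frac\pi\kappa},
\qquad\text{and hence}\qquad
(u*u)_n\longrightarrow\int_0^1\frac{c^2\,dt}{\sqrt{t(1-t)}}=\pi c^2 .
\]
The second limit is that of a Riemann sum, dominated thanks to $u_m=O((m+1)^{-1/2})$. Now convolve
Eq.~\eqref{eq:renewal} with $u$:
\[
\bigl((u*u)*q\bigr)_n=u_0+\dots+u_n\sim2c\sqrt n .
\]
Put $Q_n=q_0+\dots+q_n$. Since $0\le q\le1$, for every $\epsilon>0$ the left side differs from
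$\pi c^2Q_n$ by at most $\epsilon Q_n+O(1)$. Hence $Q_n\sim2\sqrt n/(\pi c)=2B\sqrt n$.

\emph{Differences.} Suppose that $s_n\sim Cn^\gamma$ and that $\nabla s_n$ is monotone for
$n\ge1$. With $j=\lfloor\epsilon n\rfloor$, the increment $\nabla s_n$ lies between
$(s_n-s_{n-j})/j$ and $(s_{n+j}-s_n)/j$. Letting $n\to\infty$ and then $\epsilon\to0$ gives
$n^{1-\gamma}\nabla s_n\to\gamma C$. By the first step, this applies to $s=Q$ and then to $s=q$.
\end{proof}

\subsection{The shape of the error}

If $n^\alpha s_n\to C$ with $\alpha>0$, and $t_n$ decays exponentially, then
\begin{equation}
n^\alpha(t*s)_n\longrightarrow C\sum_{m\ge0}t_m .
\label{eq:transfer}
\end{equation}
Indeed, $n\le(m+1)(n-m+1)$ shows that $n^\alpha|s_{n-m}|=O((m+1)^\alpha)$ uniformly in $n\ge m$, so
dominated convergence applies. Since $BJ/(2\kappa)={\cal A}$, the Lemma and Eq.~\eqref{eq:beq} give
\begin{equation}
n^{1/2}\,b_n\longrightarrow{\cal A},\qquad n^{3/2}\,\nabla b_n\longrightarrow-{\cal A}/2 .
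\label{eq:b}
\end{equation}

Equation~\eqref{eq:variance} follows, because
$\nabla b_{n+1}=-\av{\rho v_n}=\frac\kappa2\int x^2v_n$.

For fixed $x\ne0$, take $f=g$ in Eq.~\eqref{eq:profile}. The first term is exponentially small. To
the second we apply Eq.~\eqref{eq:transfer} with $t_m=\rho(x)^m$, whose sum is $1/(\kappa x^2)$.
This proves Eq.~\eqref{eq:outer}.

Finally, let $x=z_n/\sqrt n$ with $z_n\to z$. The first term of Eq.~\eqref{eq:profile} vanishes for
large $n$, and summation by parts in the second gives
\[
\sqrt n\,v_n\Bigl(\frac{z_n}{\sqrt n}\Bigr)=\sqrt n\,b_n-\frac{\kappa z_n^2}{n}
\sum_{m=0}^{n-1}\Bigl(1-\frac{\kappa z_n^2}{n}\Bigr)^{n-1-m}\sqrt n\,b_m .
\]
For $m=\lfloor nt\rfloor$ with $0<t<1$, Eq.~\eqref{eq:b} shows that the summand is bounded by a
constant times $t^{-1/2}$, and that it tends to ${\cal A}\,e^{-\kappa z^2(1-t)}t^{-1/2}$. The right
side thus converges to
\[
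{\cal A}\Bigl[1-\kappa z^2\int_0^1e^{-\kappa z^2(1-t)}\,\frac{dt}{\sqrt t}\Bigr].
\]
The substitution $s=z\sqrt{\kappa t}$ identifies this with $\varphi(z)$. Since $\varphi$ is
continuous and the convergent sequence $z_n$ was arbitrary, the convergence is uniform on bounded
sets. This proves Eq.~\eqref{eq:scaling} and completes the proof of the theorem. \qed

\section{Two complements for the box}
\label{app:compl}

\subsection{Arbitrary initial distributions}
\label{app:rate}

In Ref.~\cite{CMST}, $\Lambda$ is the slowest exponential decay factor over all observables and
initial distributions, including point masses. Reading the limit in that definition as an upper
limit, we check that it equals the norm of $K$ on $H$.

Starting from $x_0$, the law at time $n$ is $R(x_0)^n\delta_{x_0}+p_n(x)dx$, where $p_0=0$ and
$p_{n+1}=Kp_n+R(x_0)^nw(\cdot-x_0)$. Projecting on $H$ and using $R(x_0)\le\Lambda$ gives
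$\|p_n-\av{p_n}\|=O(n\Lambda^n)$, uniformly in $x_0$. Also $2\av{p_n}=1-R(x_0)^n$. The error on a
bounded observable is therefore $O(n\Lambda^n)$ for every initial law.

Conversely, take a smooth $f\in H$ with $\|f\|=1$ as observable, and $P_0=1+\epsilon f$ with
$\epsilon>0$ small. The error at time $2n$ is proportional to $\int fK^{2n}f$, which is at least
$\|Kf\|^{2n}$ by Jensen's inequality. Here $\|Kf\|$ can be made arbitrarily close to $\Lambda$.

\subsection{Corrections for the step initial condition}
\label{app:corr}

Let $g=r^{-1}\theta(r-|x|)-1$. To go beyond the leading order we do use a generating function, as
in Ref.~\cite{CMST}. Put $\ell(z)=\int(z-y)^{-1}dy=\log\frac{z+1}{z-1}$. Multiplying
Eq.~\eqref{eq:mass} by $\rho(z)^{-n}$ and summing gives, for large complex $z$,
\[
-\kappa z\sum_{n\ge0}\frac{b_n}{\rho(z)^{n+1}}=M(z),\qquad
M(z)=\frac1{rz}\Bigl[1-\frac{\ell(z/r)}{\ell(z)}\Bigr].
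\]
The function $M$ is odd and holomorphic off $[-1,1]$. It vanishes at infinity, and it is bounded
apart from logarithmic singularities at $\pm r$. By Cauchy's formula,
\[
M(z)=\int\frac{\sigma(t)\,dt}{z-t}=-\kappa z\int\frac{\sigma(t)\,dt}{\rho(z)-\rho(t)},
\]
where $\sigma(t)=-\pi^{-1}\,\mathrm{Im}\,M(t+i0)$ is even and integrable. Hence
$b_n=\int\rho^n\sigma$ and $\int x^2v_n=-2\int t^2\rho^n\sigma$. For $|t|<r$,
\[
\sigma(t)=\frac{2}{rt}\,\frac{\artanh(t/r)-\artanh t}{\pi^2+4\artanh^2t}
=\frac{J}{\pi^2}\bigl[1+\mu t^2+O(t^4)\bigr],\qquad
\mu=\frac{1+r+r^2}{3r^2}-\frac4{\pi^2}.
\]
Up to exponentially small terms, only a neighborhood of $t=0$ contributes, and
$\int t^{2j}\rho^n$ equals
$\kappa^{-j-1/2}\,\Gamma(j+\frac12)\Gamma(n+1)/\Gamma(n+j+\frac32)$. Stirling's formula gives
\[
b_n=\frac{\cal A}{n^{1/2}}\Bigl[1+\frac1n\Bigl(\frac{\mu}{2\kappa}-\frac38\Bigr)+O(n^{-2})\Bigr],
\qquad
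\int x^2v_n=-\frac{\cal A}{\kappa n^{3/2}}
\Bigl[1+\frac1n\Bigl(\frac{3\mu}{2\kappa}-\frac{15}8\Bigr)+O(n^{-2})\Bigr].
\]
These are the two-term expansions of Ref.~\cite{CMST}, apart from a stray factor $r_0^n$ in the
last term of the expression for $Q_n(0)$ there.

\section{Harmonic potential with flat jumps: proof of the Proposition}
\label{app:harm}

We first locate the maximum of $R$. The function $W(x)=2a[1-R(x)]$ is even, and
$W(0)=\int_{-a}^ae^{-y^2/2}dy<\sqrt{2\pi}\le a$. For $x\ge a/2$ all jumps to the left are accepted,
so $W(x)\ge a>W(0)$. For $0\le x\le a/2$ we have $W(x)=2x+I(x)$, with
\[
I(x)=\Bigl(\int_0^a+\int_0^{a-2x}\Bigr)e^{-xs-s^2/2}\,ds,\qquad
\frac{W'(x)}{x}=I(x)-2e^{-a^2/2}\,\frac{\sinh ax}{x}.
\]
The last expression is bounded and decreasing on $(0,a/2]$. So $W'$ can only change sign from
positive to negative, and the minimum of $W$ on $[0,a/2]$ is at an endpoint. Hence $\max R=R(0)$,
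and also $R(x)=R(0)+O(x^2)$.

Let $G$ be the standard Gaussian density. The interval $[-\epsilon,\epsilon]$ has equilibrium
probability $m=2\epsilon G(0)+O(\epsilon^3)$. Moves within it are accepted with probability
$1-O(\epsilon^2)$. An equilibrium walker found in this interval is thus still there one step later
with probability $s=R(0)+\epsilon/a+O(\epsilon^2)$. The Rayleigh quotient of the centered indicator
is
\[
\frac{ms-m^2}{m(1-m)}=s-m(1-s)+O(\epsilon^2)
=R(0)+\frac\epsilon a\bigl[1-G(0)W(0)\bigr]+O(\epsilon^2).
\]
Since $G(0)W(0)=\mathrm{erf}(a/\sqrt2)<1$, this is Eq.~\eqref{eq:rayleigh}, and it exceeds $R(0)$
for small $\epsilon$. \qed

\end{document}
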